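# A short proof of the Goel–Grossmann reduction for stochastic programs with decision dependent uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistage stochastic programs in which the decisions determine when some of the uncertain parameters are observed. Suppose that the scenario set is the Cartesian product of finite realization sets, one for the exogenous process and one for each endogenous parameter. Goel and Grossmann proved that conditional non-anticipativity constraints are then needed only between scenarios that differ in one endogenous parameter and in nothing else. We give a self-contained proof of their theorem by a single induction on time, applied to a whole chain of scenarios at once. Their extensions to vector parameters follow from the same induction.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $i$ | Source of endogenous uncertainty |
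| $t,\tau$ | Time periods |
| $r,r',s,s'$ | Scenarios |
| $\theta_i^s,\ \xi_t^s$ | Endogenous and exogenous realizations in scenario $s$ |
| $d_t^s$ | Decisions in $s$ between the observations of periods $t$ and $t+1$ |
| $\mathcal U_t^s$ | Sources still unobserved in $s$ after period $t$ |
| $\mathcal D(s,s')$ | Sources at which $s$ and $s'$ differ |
| $\mathbf t(s,s')$ | Last period through which the exogenous data of $s$ and $s'$ agree |
| $Z_t^{s,s'}$ | Boolean variable that switches on a non-anticipativity constraint |

## 1. Introduction

A solution of a stochastic program must take the same decisions in two scenarios for as long as they cannot be told apart. Under *exogenous* uncertainty, the time at which two scenarios separate is part of the data. Under the kind of *endogenous* uncertainty studied by Jonsbråten et al. [8], it depends on the decisions. For example, the yield of a process may become known only when the process is operated. Non-anticipativity then becomes conditional, and imposing it on every pair of scenarios gives a very large model.

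Goel and Grossmann [4] formulate a disjunctive model with both kinds of uncertainty. Their main result (Theorem 2 of [4]) assumes a product scenario set. It shows that the conditional constraints can be restricted to pairs that differ in a single endogenous parameter and in nothing else. The proof passes through a five-part proposition, a redundancy theorem, a lemma and a second proposition, and it occupies three appendices.

Gupta and Grossmann [5] and Apap and Grossmann [1] remove further constraints, in particular by linking only consecutive realizations of a parameter. Boland et al. [2] characterize minimal sufficient sets of constraints for general scenario sets and establish their matroid structure. Hooshmand and MirHassani [6] also treat scenario sets that are not products.

Christian et al. [3, Lemma 2] give a connectivity criterion for a model with gradual observation, and justify it briefly by transitivity of equality. Their argument takes the set of events that have occurred as given and common to a group of scenarios. In the reduced model of [4], each constraint is switched on by the decisions of one of its own two scenarios. That these switches agree is the main thing to be proved, and transitivity alone does not supply it (Remark 4 below).

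In this paper we prove the theorem of [4], at full strength, from one proposition whose proof takes a few lines. The chain of intermediate scenarios that we use is due to Goel and Grossmann, and path conditions for general scenario sets belong to the later work above, especially [2]. Arguing forward in time to show that two runs of an adaptive rule coincide is a familiar device for decision trees and stopping times. Compare the two-scenario argument in Appendix A of [4], and the stopping time results of Jacka and Vidmar [7].

Our contribution is to apply this device to the entire chain at once, which removes the need for the intermediate results of [4]. We claim no new reduction. Our comparison of proofs is with [3] and [4]. The papers [1, 2, 5, 6] are cited for their results, and we have not compared their proofs with ours line by line.

Sections 2–4 give the problem, the notation and the two models. Section 5 contains the whole proof, followed by remarks on its scope.

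## 2. Generic problem description

The periods are $\mathcal T=\{1,\dots,T\}$ and the sources of endogenous uncertainty are $\mathcal I=\{1,\dots,I\}$. The exogenous process $\xi=(\xi_1,\dots,\xi_T)$ takes values in a finite set $\Xi$. Source $i$ carries a parameter $\theta_i$, scalar or vector, with values in a finite set $\Theta_i$.

Period $t$ opens with decisions $y_t$ and $b_t=(b_{i,t})_{i\in\mathcal I}\in\{0,1\}^I$. The decision-maker then observes $\xi_t$, together with every $\theta_i$ for which $b_{i,t}=1$ for the first time. The period closes with decisions $x_t$. State variables are denoted by $w_t$.

## 3. Notation and definitions

As in [4], the scenarios are the elements of $\Xi\times\Theta_1\times\dots\times\Theta_I$. They are numbered by $\mathcal S=\{1,\dots,S\}$ in an arbitrary order, and a superscript $s$ marks the data and variables of scenario $s$. Define

$$\mathcal D(s,s')=\{i\in\mathcal I:\theta_i^s\ne\theta_i^{s'}\},$$

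$$\mathbf t(s,s')=\max\{t\in\{0,\dots,T\}:\xi_\tau^s=\xi_\tau^{s'}\text{ for }1\le\tau\le t\}.$$

Both are symmetric in $s$ and $s'$. We use three sets of pairs $(s,s')$ with $s<s'$:

- $\mathcal L^0$ consists of the pairs with $\mathcal D(s,s')=\emptyset$.
- $\mathcal L^{1+}$ consists of the pairs with $\mathcal D(s,s')\neq\emptyset$.
- $\mathcal L^1_T$ consists of the pairs with $|\mathcal D(s,s')|=1$ and $\mathbf t(s,s')=T$.

Decisions that rest on the same information are grouped into blocks:

$$d_0^s=(b_1^s,y_1^s),\qquad d_t^s=(x_t^s,b_{t+1}^s,y_{t+1}^s)\quad(1\le t<T),\qquad d_T^s=x_T^s.\tag{1}$$

The sources not yet observed after period $t\in\mathcal T$ form the set

$$\mathcal U_t^s=\{i\in\mathcal I: b_{i,1}^s=\dots=b_{i,t}^s=0\}.$$

Two facts are immediate from these definitions.

**(U1)** If $\tau\le t$, then $\mathcal U_\tau^s\supseteq\mathcal U_t^s$.

**(U2)** Scenarios with the same $d_0,\dots,d_{t-1}$ have the same $\mathcal U_t$, because these blocks contain $b_1,\dots,b_t$.

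## 4. Model

The full model of [4] is stated below in this notation. The numbers (2)–(8) agree with those in [4].

$$(P1)\qquad \min\ f(b,w,x,y)\tag{2}$$

subject to

$$(b,w,x,y)\in\mathcal F,\tag{3}$$

$$d_0^s=d_0^{s'}\qquad\forall s,s'\in\mathcal S,\ s<s',\tag{4}$$

$$d_t^s=d_t^{s'}\qquad\forall (s,s')\in\mathcal L^0,\ 1\le t\le\mathbf t(s,s'),\tag{5}$$

and, for all $(s,s')\in\mathcal L^{1+}$ and $1\le t\le\mathbf t(s,s')$,

$$Z_t^{s,s'}\ \Rightarrow\ d_t^s=d_t^{s'},\tag{6}$$

$$Z_t^{s,s'}\ \Leftrightarrow\ \mathcal D(s,s')\subseteq\mathcal U_t^s,\tag{7}$$

$$Z_t^{s,s'}\ \Leftrightarrow\ \mathcal D(s,s')\subseteq\mathcal U_t^{s'}.\tag{8}$$

Constraint (6) is the disjunction of [4] written as an implication. The inclusion in (7) abbreviates $\bigwedge_{i\in\mathcal D(s,s')}\bigwedge_{\tau\le t}\neg b_{i,\tau}^s$, and likewise in (8). In [4], $f$ is an expected linear cost, and $\mathcal F$ is defined by linear constraints, bounds and integrality conditions within each scenario. Here $f$ and $\mathcal F$ may be arbitrary, provided that $b$ is binary.

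The reduced model $(P2)$ keeps (2)–(5) and omits (8). It keeps the variables $Z_t^{s,s'}$ and the constraints (6)–(7) only for $(s,s')\in\mathcal L_T^1$.

## 5. Model properties

Fix values of the decisions. We say that a pair $(r,r')$ with $r<r'$ is *tied through period $t$* if

$$\mathcal D(r,r')\subseteq\mathcal U_\tau^r\ \Rightarrow\ d_\tau^r=d_\tau^{r'}\qquad\text{for }\tau=1,\dots,t.\tag{9}$$

A pair that satisfies (5), or (6)–(7), is tied through every period $t\le\mathbf t(r,r')$. A *chain* is a sequence of distinct scenarios. Its *links* are its consecutive pairs, each written with the smaller index first.

**Proposition 1.** *Suppose that (4) holds, and let $t\in\mathcal T$. Consider a chain starting at $s$ in which every link $(r,r')$ is tied through period $t$ and satisfies $\mathcal D(r,r')\subseteq\mathcal U_t^s$. Then each of $d_0,\dots,d_t$ is constant along the chain.*

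*Proof.* The block $d_0$ is constant by (4). Let $1\le\tau\le t$, and suppose that $d_0,\dots,d_{\tau-1}$ are constant along the chain. By (U2) and (U1), every scenario $r$ of the chain satisfies

$$\mathcal U_\tau^r=\mathcal U_\tau^s\supseteq\mathcal U_t^s.$$

The premise of (9) therefore holds on every link, so $d_\tau$ is constant too. □

The main theorem follows by choosing a chain. Since $(P2)$ has fewer Boolean variables than $(P1)$, we make explicit the identification of solutions that is implicit in [4].

**Theorem 1** (Goel and Grossmann [4, Theorem 2]). *Let the scenario set be $\Xi\times\Theta_1\times\dots\times\Theta_I$. Deleting the variables $Z_t^{s,s'}$ with $(s,s')\notin\mathcal L_T^1$ is a bijection from the feasible solutions of $(P1)$ onto those of $(P2)$, and it preserves the objective value. Under this identification, the two models have the same optimal solutions.*

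*Proof.* Every constraint of $(P2)$ occurs in $(P1)$, the objective does not involve $Z$, and (7) determines $Z$ from $b$. It therefore suffices to take a feasible solution of $(P2)$, define the missing $Z$ by (7), and verify (6) and (8).

Fix $(s,s')\in\mathcal L^{1+}$ and $1\le t\le\mathbf t(s,s')$. If neither $\mathcal U_t^s$ nor $\mathcal U_t^{s'}$ contains $\mathcal D(s,s')$, then $Z_t^{s,s'}$ is false, and (6) and (8) hold.

Otherwise, start at one of $s,s'$ whose set $\mathcal U_t$ contains $\mathcal D(s,s')$. Pass to the other by changing the parameters $\theta_i$, $i\in\mathcal D(s,s')$, one at a time, and then changing $\xi$ if it differs. Since the scenario set is a product, this gives a chain of scenarios. A link that changes some $\theta_i$ lies in $\mathcal L_T^1$, and a link that changes $\xi$ lies in $\mathcal L^0$. By construction, every link $(r,r')$ satisfies

$$\mathcal D(r,r')\subseteq\mathcal D(s,s'),\qquad \mathbf t(r,r')\ge\mathbf t(s,s').\tag{10}$$

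Thus the constraints of $(P2)$ tie every link through period $t$, and Proposition 1 gives $d_\tau^s=d_\tau^{s'}$ for $0\le\tau\le t$. The equality for $\tau=t$ gives (6). The equalities for $\tau<t$ give $\mathcal U_t^s=\mathcal U_t^{s'}$ by (U2), so (8) follows from (7). □

The proof is now complete. We add four remarks on its scope and its relation to earlier arguments.

1. **Other sets of pairs, and vector parameters.** The product structure was used only to find a chain satisfying (10). Hence the proof applies unchanged to any subset of the scenarios, with any $\mathcal A\subseteq\mathcal L^{1+}$ in place of $\mathcal L_T^1$, under one condition: each pair in $\mathcal L^{1+}$ must be joined by a chain whose links lie in $\mathcal A\cup\mathcal L^0$ and satisfy (10). This is a path condition of the kind studied in [2, 3, 6].

   Goel and Grossmann [4, Section 6, Remark 3] state two extensions to vector parameters. The first is already contained in Theorem 1. The second assumes that each $\Theta_i$ is itself a product, and keeps only the pairs of $\mathcal L_T^1$ that differ in one scalar component. To obtain it, change one component at a time. Similarly, ordering each $\Theta_i$ and stepping through the intermediate values gives the reduction to consecutive realizations in [1, 5].

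2. **Redundancy of (8).** Taking $\mathcal A=\mathcal L^{1+}$ and chains of one link shows that (4), (6) and (7) imply (8), for any scenario set. Only the $b$-part of (4) is needed, since (U2) remains true when $y_1$ is removed from $d_0$. This is Theorem 1 of [4]. It is an ingredient of the original proof and a by-product of this one.

3. **Why the intermediate results disappear.** Goel and Grossmann treat all periods on one link before moving to the next link. By (7), that next link may be controlled by its far end, whose decisions are not yet known. They therefore first prove that control can be transferred between the two ends (their Proposition 1). They then carry this along the chain (their Lemma 1) and distinguish the two orientations of a link (their Proposition 2). Here all links are treated in one period before moving to the next period. Both ends of every link are then already known to have the same $\mathcal U_\tau$, so orientation plays no role.

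4. **Transitivity alone is not enough.** The reduced constraints for a period do not by themselves imply the full constraints for that period. Let $T=1$, $|\Xi|=1$, $I=2$ and $\Theta_1=\Theta_2=\{0,1\}$. Number the scenarios $(0,0),(0,1),(1,0),(1,1)$ as $1,2,3,4$, and put

   $$b_1^1=(0,0),\qquad b_1^2=b_1^3=b_1^4=(1,1),\qquad x_1^1=x_1^2=x_1^3=0,\qquad x_1^4=1.$$

   With $Z$ defined by (7), the pairs $(1,2)$ and $(1,3)$ are switched on, while $(2,4)$ and $(3,4)$ are switched off. Thus (6) holds on all of $\mathcal L_T^1$. Yet $Z_1^{1,4}$ is true and $x_1^1\ne x_1^4$. The only non-anticipativity constraint of $(P2)$ that excludes this point is (4). A proof must therefore use agreement of earlier decisions to switch on the later links, as Proposition 1 does.

## 6. Conclusions

We have reproved the equivalence of the full and reduced models of Goel and Grossmann for product scenario sets. Along a chain that alters only unobserved data, equal past decisions switch on every link, and the links then force the next decisions to be equal. This one induction yields the omitted disjunctions, the omitted logic constraints and the extensions to vector parameters.
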